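\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\def\<{\leqslant}
\def\>{\geqslant}
\def\mR{{\mathbb R}}
\def\mZ{{\mathbb Z}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\sP{{\mathsf P}}
\def\bE{{\mathbf E}}
\def\bD{{\mathbf D}}
\def\cE{{\mathcal E}}
\def\cN{{\mathcal N}}
\def\cV{{\mathcal V}}
\def\fa{{\mathfrak a}}
\def\im{\mathop{\rm im}}
\def\eps{\varepsilon}
\def\wt{\widetilde}
\def\x{\times}

\title{Reachability horizons and minimum relative entropy supply
in linear stochastic systems:
a zigzag inequality and Arf semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the minimum conditional relative entropy supply, which an uncertain noise needs in order to transfer a discrete-time linear time-invariant system between two state distributions, depends on the time horizon. The nominal noise is white and Gaussian. We prove a zigzag inequality which bounds the square root of the supply in terms of three transfers, the middle one being the shortest and being traversed backwards in time. It holds for all system matrices and all distributions, with an additive term whose order cannot be improved. Consequently, the horizons with finite supply form a set closed under the operation $a-b+c$, $b\<\min(a,c)$, which is known from Arf's theory of curve singularities. For every stable reachable system with reachability index $\tau$, and boundary distributions of finite relative entropy with respect to the nominal invariant one, the sets which occur are exactly those closed under this operation and containing all integers from $\tau$ onwards. Zero-mean Gaussian distributions produce all of them. We show that the binary logarithm of the number of these sets, and of the number of Arf numerical semigroups with conductor at most $\tau$, is $\frac12\log_2^2(\tau/\log_2\tau)+O(\log\tau)$. A shift register serves as an example.
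\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{REACHABILITY HORIZONS AND RELATIVE ENTROPY SUPPLY}{REACHABILITY HORIZONS AND RELATIVE ENTROPY SUPPLY}

\section{Introduction}

A control system which is designed for one model of random disturbances usually has to operate under another. A well-established way to account for the mismatch is to regard the actual noise as the strategy of an opponent, who pays for departures from the nominal model in units of relative entropy \cite{PJD}. The robustness of the system is then judged by the price of the undesirable effects which this noise player can produce.

Vladimirov and Petersen \cite{VP} connected this approach with dissipativity theory \cite{Willems} by treating the conditional relative entropy of the noise, given the initial state, as a supply. Their central object is the least supply which takes the system from one state distribution to another in a prescribed number of steps. It is the value of a Schr\"odinger bridge problem \cite{Beghi,PT}, and it satisfies a Bellman equation. For stable reachable linear systems with nonsingular Gaussian boundary conditions, they showed that it is finite once the horizon attains the reachability index, and obtained a closed-form expression. On shorter horizons the supply may be infinite. This regime is present whenever there are fewer noise channels than state variables, and it then includes the one-step problem on which the robustness index of \cite{VP} is built.

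Other work on the feasibility of such transfers fixes the horizon and asks which distributions can be reached. Covariance controllability in continuous time is treated in \cite{CGP}. Liu and Tsiotras \cite{LT} describe the covariance matrices which a discrete-time linear system can reach at a given time, and Ito and Kashima \cite{IK} give sufficient conditions for a finite relative entropy cost in nonlinear systems.

Here we exchange the roles of time and distributions. Given the two distributions, \emph{over which horizons is the transfer possible, and how are the supplies for different horizons related?} The Bellman equation concatenates transfers, so that, for example, the times in which a distribution can be returned to itself form a semigroup. For nonlinear systems little can be expected beyond this: any cofinite set of positive integers is the set of feasible horizons in some transfer problem.

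For linear time-invariant systems with white Gaussian nominal noise, we show that a transfer can also be used \emph{backwards} in time, provided it is placed between two forward transfers which are at least as long. The resulting \emph{zigzag inequality} for the square root of the supply does not involve the system matrices. Its additive term, which depends only on the number of scalar noise values in the reversed transfer, has the optimal order. Conversely, any finite sequence which obeys the inequality without this term is realized by a suitable one-step reachable system, up to a factor polynomial in the length of the sequence and an arbitrarily small error.

The inequality forces the set of feasible horizons, if nonempty, to be a translate of a semigroup with the Arf property. Such semigroups originate in the classification of singular branches of algebraic curves \cite{Arf,Lipman}. In particular, the distances between successive feasible horizons never increase. For stable reachable systems and boundary distributions of finite relative entropy, we obtain a complete description of the sets of feasible horizons. The family of these sets depends on the system only through its reachability index, and we determine its size up to a polynomial factor.

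The closest precedents of the last two results belong to combinatorics on words. The times in which a shift register can be returned to a given deterministic state are the periods of the word stored in it. Periods obey the theorem of Fine and Wilf \cite{FW} and were characterized by Guibas and Odlyzko \cite{GO}, whose forward propagation rule is a form of the Arf property. The leading term in the logarithm of the number of period sets was established by Rivals, Sweering and Wang \cite{RSW}. However, period sets satisfy further restrictions, which are used in counting them and which fail for state distributions. Arf semigroups themselves were enumerated by computer in \cite{GHKR}; we are not aware of an earlier asymptotic formula for the logarithm of their number.

Section~\ref{sec:system} sets up the problem, and Section~\ref{sec:translation} collects entropy estimates. Section~\ref{sec:zigzag} proves the zigzag inequality, whose sharpness is the subject of Section~\ref{sec:sharp}. Section~\ref{sec:Arf} derives the Arf property. Section~\ref{sec:converse} gives the converse of the inequality. The sets of feasible horizons are classified in Section~\ref{sec:class} and counted in Section~\ref{sec:count}. Section~\ref{sec:example} works out an example.

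\section{Linear systems with uncertain noise and their reachability horizons}
\label{sec:system}

Let the state $X_k\in\mR^n$ and the noise $W_k\in\mR^m$ be related by
\begin{equation}
\label{system}
    X_{k+1}=AX_k+BW_k,
    \qquad
    k\in\mZ_+:=\{0,1,2,\ldots\},
\end{equation}
with constant matrices $A$ and $B$. If $W_{0:t-1}\in\mR^{mt}$ denotes the column formed by $W_0,\ldots,W_{t-1}$, then
\begin{equation}
\label{Xt}
    X_t=A^tX_0+H_tW_{0:t-1},
    \qquad
    H_t:=\begin{bmatrix}A^{t-1}B&\ldots&AB&B\end{bmatrix}.
\end{equation}
We write $\Gamma_t:=H_tH_t^{\rT}$ and $\cV_t:=\im H_t$, with $\Gamma_0:=0$ and $\cV_0:=\{0\}$. Under the nominal model, the vectors $W_k$ have the distribution $\cN(0,I_m)$ and are independent of each other and of $X_0$.

Let $\bD(P\|Q)\in[0,+\infty]$ be the relative entropy, which is infinite unless $P\ll Q$. For an $\mR^d$-valued random vector $\xi$ and another random vector $\eta$, put
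$$
    \cE(\xi\mid\eta):=\bE\,\bD\big(\sP_{\xi\mid\eta}(\cdot\mid\eta)\,\|\,\cN(0,I_d)\big),
$$
where $\sP_{\xi\mid\eta}$ is the conditional distribution. Without conditioning we write $\cE(\xi)$. Following \cite{VP}, we call $\cE(W_{0:t-1}\mid X_0)$ the \emph{supply}. For probability measures $\Phi$ and $\Psi$ on $\mR^n$, the minimum required supply is
\begin{equation}
\label{J}
    J_t(\Phi,\Psi):=\inf\big\{\cE(W_{0:t-1}\mid X_0):\ \sP_{X_0}=\Phi,\ \sP_{X_t}=\Psi\big\}.
\end{equation}
The infimum is over the joint distributions of $X_0$ and $W_{0:t-1}$, with $\inf\emptyset=+\infty$. An empty noise sequence has zero supply, so that $J_0(\Phi,\Psi)$ is zero if $\Phi=\Psi$ and infinite otherwise.

\begin{definition}
The horizon set of the pair $(\Phi,\Psi)$ is
$$
    T(\Phi,\Psi):=\{t\in\mZ_+:\ J_t(\Phi,\Psi)<+\infty\}.
$$
\end{definition}

No conditions are imposed on $A$, $B$, $\Phi$, $\Psi$ unless they are stated. The system is \emph{stable} if the spectral radius of $A$ is less than one, and \emph{reachable} if its \emph{reachability index}
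$$
    \tau:=\inf\{t:\ \cV_t=\mR^n\}
$$
is finite. A stable reachable system has the nominal invariant state distribution $P_*:=\cN(0,\Gamma)$, where $\Gamma:=\lim_{t\to+\infty}\Gamma_t\succ0$ satisfies
\begin{equation}
\label{Lyap}
    \Gamma=A^t\Gamma(A^t)^{\rT}+\Gamma_t,
    \qquad t\in\mZ_+.
\end{equation}

\section{Conditional relative entropy under translations of the noise}
\label{sec:translation}

We will use three standard properties of relative entropy \cite{DE,Gray}. The first two are the chain rule and monotonicity under conditioning:
\begin{align}
\label{chain}
    \cE((\xi_1,\xi_2)\mid\eta)&=\cE(\xi_1\mid\eta)+\cE(\xi_2\mid\xi_1,\eta),\\
\label{mono}
    \cE(\xi\mid\eta)&\<\cE(\xi\mid\eta,\zeta).
\end{align}
There is equality in (\ref{mono}) if $\xi$ and $\zeta$ are conditionally independent given $\eta$. The third is the variational inequality
\begin{equation}
\label{Gibbs}
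    \int g\,\rd P\<\bD(P\|Q)+\ln\int {\rm e}^{g}\,\rd Q
\end{equation}
for functions $g$ which are nonnegative or $P$-integrable. Put $\|\xi\|:=\sqrt{\bE|\xi|^2}$. The first two estimates below are well-known consequences of Talagrand's transportation inequality \cite{Talagrand}; a direct proof is included.

\begin{lemma}
\label{lem:translation}
Suppose $\xi$ takes values in $\mR^d$ and $E:=\cE(\xi\mid\eta)$ is finite. Then
\begin{equation}
\label{moments}
    \|\xi\|\<\sqrt d+\sqrt{2E},
    \qquad
    \|\bE(\xi\mid\eta)\|\<\sqrt{2E}.
\end{equation}
Moreover, for any square integrable $\mR^d$-valued function $\delta$ of $\eta$,
\begin{equation}
\label{shift}
    \sqrt{\cE(\xi+\delta\mid\eta)}\<\sqrt E+\|\delta\|/\sqrt2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\cE(\xi)\<E$, the choice $g(x):=(1-s^{-2})|x|^2/2$ in (\ref{Gibbs}) gives
$$
    (1-s^{-2})\|\xi\|^2\<2E+2d\ln s,
    \qquad s>1.
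$$
Hence $\|\xi\|$ is finite. If $\|\xi\|>\sqrt d$, take $s:=\|\xi\|/\sqrt d$ to obtain $2E\>d(s^2-1-2\ln s)\>d(s-1)^2$. This is the first inequality in (\ref{moments}).

Now let $P$ be a probability measure with $D:=\bD(P\|\cN(0,I_d))<+\infty$ and mean $\mu$. The choice $g(x):=\mu^{\rT}x$ gives $|\mu|^2\<2D$. Also, the translate of $P$ by a vector $h$ has relative entropy $\bD(P\|\cN(-h,I_d))=D+h^{\rT}\mu+|h|^2/2$ with respect to $\cN(0,I_d)$. Applying these facts to $\sP_{\xi\mid\eta}$ and averaging, we obtain the second inequality in (\ref{moments}) and
$$
    \cE(\xi+\delta\mid\eta)
    =E+\bE\big(\delta^{\rT}\bE(\xi\mid\eta)\big)+\|\delta\|^2/2
    \<E+\sqrt{2E}\,\|\delta\|+\|\delta\|^2/2,
$$
which is (\ref{shift}).
\hfill\end{proof}

\section{Zigzag inequality for the minimum required supply}
\label{sec:zigzag}

The Bellman equation of \cite[Section 7]{VP} joins two transfers when the second begins where the first ends. The following theorem joins two transfers whose ends are linked by a third one running in the wrong direction.

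\begin{theorem}
\label{th:zigzag}
Let $a,b,c\in\mZ_+$ satisfy $b\<\min(a,c)$. Then for any system (\ref{system}) and any probability measures $\Phi$, $\Psi$, $\Phi'$, $\Psi'$ on $\mR^n$,
\begin{equation}
\label{zigzag}
    \sqrt{J_{a-b+c}(\Phi,\Psi)}
    \<
    \sqrt{J_a(\Phi,\Psi')}+\sqrt{J_b(\Phi',\Psi')}+\sqrt{J_c(\Phi',\Psi)}+\sqrt{2mb}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the right-hand side is finite. Take three pairs $(X,U)$, $(X',V)$, $(X'',Z)$, each consisting of an initial state and a noise sequence, which perform the three transfers on the right-hand side with finite supplies $E_1$, $E_2$, $E_3$. The first two have the same terminal distribution $\Psi'$. By the gluing lemma \cite[Lemma 7.6]{Villani}, they can be realized on one probability space so that
\begin{equation}
\label{glue}
    A^aX+H_aU=A^bX'+H_bV.
\end{equation}
The last two have the same initial distribution $\Phi'$. We can therefore take $X''=X'$ and generate $Z$ conditionally independently of $(X,U,V)$ given $X'$. Then
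\begin{equation}
\label{E3}
    \cE(Z\mid\eta)=E_3,
    \qquad
    \eta:=(X,U,X',V).
\end{equation}
Split $U$ into its first $a-b$ terms $U^-$ and its last $b$ terms $U^+$, and define
\begin{equation}
\label{newnoise}
    \delta:=\begin{bmatrix}U^+-V\\0\end{bmatrix}\in\mR^{mc},
    \qquad
    W:=\begin{bmatrix}U^-\\Z+\delta\end{bmatrix}\in\mR^{m(a-b+c)}.
\end{equation}
Both $b\<a$ and $b\<c$ have been used here.

Apply the noise $W$ to the initial state $X$. After $a-b$ steps the state is $\wt X:=A^{a-b}X+H_{a-b}U^-$. The relation (\ref{glue}) reads $A^b\wt X+H_bU^+=A^bX'+H_bV$, whence
$$
    H_c\delta=A^{c-b}H_b(U^+-V)=A^c(X'-\wt X).
$$
The terminal state is therefore $A^c\wt X+H_c(Z+\delta)=A^cX'+H_cZ$, and its distribution is $\Psi$.

It remains to estimate the supply. By (\ref{chain}), $E_1=E^-+E^+$, where $E^-:=\cE(U^-\mid X)$ and $E^+:=\cE(U^+\mid U^-,X)$. By (\ref{moments}),
$$
    \|\delta\|\<\|U^+\|+\|V\|\<2\sqrt{mb}+\sqrt{2E^+}+\sqrt{2E_2}.
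$$
Since $\delta$ is a function of $\eta$, it follows from (\ref{shift}) and (\ref{E3}) that
$$
    \sqrt{\cE(Z+\delta\mid\eta)}\<\sqrt{E^+}+\rho,
    \qquad
    \rho:=\sqrt{E_2}+\sqrt{E_3}+\sqrt{2mb}.
$$
Another application of (\ref{chain}) and (\ref{mono}) gives
$$
    \cE(W\mid X)
    \<E^-+\cE(Z+\delta\mid\eta)
    \<E^-+(\sqrt{E^+}+\rho)^2
    \<(\sqrt{E_1}+\rho)^2.
$$
Taking the infimum over the three transfers proves (\ref{zigzag}).
\hfill\end{proof}

\paragraph{\bf Remark} The gluing step is the one used for the triangle inequality for Wasserstein distances. On the interval where the three transfers overlap, the noise (\ref{newnoise}) is the first noise minus the second plus the third. The same mechanism, a Mal'tsev operation, is responsible for the rectangularity of path relations in digraphs; see \cite{CEJN}. In the present setting one must, in addition, keep the superposition from degenerating, which is the purpose of the conditional independence in (\ref{E3}). $\blacktriangle$

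\section{The additive term cannot be removed}
\label{sec:sharp}

It is natural to ask whether the last term in (\ref{zigzag}) can be absorbed by enlarging the other three. The next theorem shows that it cannot, and that its dependence on $m$ and $b$ is of the correct order. We do not determine the best numerical factor in this term.

\begin{theorem}
\label{th:sharp}
For every $K\>1$ there is $\kappa>0$ with the following property. For all $m,b\>1$, there exist a stable reachable system (\ref{system}) with $m$ noise channels and probability measures $\Phi$, $\Psi$, $\Phi'$, $\Psi'$ for which the four supplies below are finite and
\begin{equation}
\label{sharp}
    \sqrt{J_b(\Phi,\Psi)}
    \>
    K\Big(\sqrt{J_b(\Phi,\Psi')}+\sqrt{J_b(\Phi',\Psi')}+\sqrt{J_b(\Phi',\Psi)}\Big)+\kappa\sqrt{mb}.
\end{equation}
\end{theorem}

\begin{proof}
First consider the scalar one-step problem $Y=X+W$, and denote its minimum supply by $J$. Let $\varphi$ be the standard normal density. For $r\>1$, put
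$$
    q:={\rm e}^{-r^2/2},
    \qquad
    \nu(y):=\frac{\varphi(y-r)+\varphi(y+r)}2=q\varphi(y)\cosh(ry).
$$
Let $\Phi$ be uniform on $\{-r,r\}$, and let $\Phi'$ be the sum of $(1-q)\Phi$ and an atom of mass $q$ at the origin. Let $\Psi'$ and $\Psi$ have the densities
$$
    \psi'(y):=(1-q)\nu(y)+q\varphi(y),
    \qquad
    \psi(y):=(1-q)\nu(y)+q\varphi(y-r^{-1/2}).
$$
The nominal noise takes $\Phi'$ to $\Psi'$. Translating it by $r^{-1/2}$ on the event $X=0$ takes $\Phi'$ to $\Psi$. Thus
\begin{equation}
\label{s1}
    J(\Phi',\Psi')=0,
    \qquad
    J(\Phi',\Psi)\<q/(2r).
\end{equation}
The two functions $\varphi(y\mp r)\psi'(y)/\nu(y)$ have equal integrals by symmetry, and their average is $\psi'$. They can therefore serve as conditional densities of $Y$ given $X=\pm r$. Using $\ln z\<z-1$, we obtain
\begin{equation}
\label{s2}
    J(\Phi,\Psi')
    \<\int\psi'\ln\frac{\psi'}\nu
    \<\int\frac{(\psi'-\nu)^2}\nu
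    \<q^2\int\frac{\varphi^2}\nu
    =q\int\frac{\varphi(y)\,\rd y}{\cosh(ry)}
    \<\frac{2q}r.
\end{equation}
On the other hand, $\Psi((0,+\infty))\>1/2+q/(5\sqrt r)$, because $\varphi>1/5$ on $[0,1]$. Hence, in any transfer from $\Phi$ to $\Psi$, the event $\{X=-r,\ W>r\}$ has probability at least $q/(5\sqrt r)$. Its probability under $\Phi\x\cN(0,1)$ is at most $q/r$. The supply is the relative entropy of $\sP_{X,W}$ with respect to this product measure, so that (\ref{Gibbs}), with $g$ the indicator of the event, yields
\begin{equation}
\label{s3}
    J(\Phi,\Psi)\>\frac q{5\sqrt r}-\ln\Big(1+({\rm e}-1)\frac qr\Big)\>\frac qr\Big(\frac{\sqrt r}5-2\Big).
\end{equation}
This supply is finite by Theorem~\ref{th:zigzag}. In view of (\ref{s1})--(\ref{s3}), we can fix $r$ so large that
$$
    \kappa:=\sqrt{J(\Phi,\Psi)}-K\big(\sqrt{J(\Phi,\Psi')}+\sqrt{J(\Phi',\Psi)}\big)>0.
$$

Next, consider $Y=X+W$ in $\mR^d$, $d:=mb$, with the $d$-fold products of the four measures. Each minimum supply is then multiplied by $d$. Indeed, product strategies give the upper bound, while (\ref{chain}) and (\ref{mono}) show that $\cE(W\mid X)$ is at least the sum of the supplies of the $d$ coordinates.

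Finally, let $n:=mb$, let $2A$ be the cyclic shift of the $b$ blocks of $(\mR^m)^b$, and let $B$ embed $\mR^m$ as the first block. This system is stable, and both $A$ and $H_b$ are invertible. Since $H_b^{-1}X_b=H_b^{-1}A^bX_0+W_{0:b-1}$, its $b$ step problem is the above problem in $\mR^d$ after invertible changes of the initial and terminal variables. This proves (\ref{sharp}).
\hfill\end{proof}

\paragraph{\bf Remark} None of the three unit coefficients in (\ref{zigzag}) can be decreased either. In the problem $Y=X+W$, the supply from a point $\alpha$ to $\cN(\beta,I_d)$ is $|\beta-\alpha|^2/2$. If $\alpha$, $\beta'$, $\alpha'$, $\beta$ lie on a line in this order, at arbitrary distances, then the left-hand side of (\ref{zigzag}) equals the sum of the first three terms on the right. $\blacktriangle$

\section{Horizon sets have the Arf property}
\label{sec:Arf}

We now retain only the distinction between finite and infinite supplies.

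\begin{definition}
A set $T\subset\mZ_+$ is called an Arf set if $a-b+c\in T$ for all $a,b,c\in T$ with $b\<\min(a,c)$.
\end{definition}

The Arf sets which contain $0$ and have finite complement are the \emph{Arf numerical semigroups}. The \emph{conductor} of such a semigroup is the least $N$ for which it contains all integers $t\>N$. The cofinite Arf sets are the translates of these semigroups by nonnegative integers. The following description is classical (see, for example, \cite[Proposition 1]{GHKR}), and we recall its proof.

\begin{lemma}
\label{lem:spacings}
An infinite set $T=\{t_0<t_1<\ldots\}\subset\mZ_+$ is an Arf set if and only if its spacings $d_i:=t_{i+1}-t_i$ have the following property: for every $i$ there is $p\>1$ such that
\begin{equation}
\label{prox}
    d_i=d_{i+1}+\ldots+d_{i+p}.
\end{equation}
\end{lemma}

\begin{proof}
The Arf property says that every set $T_i:=\{t_j-t_i:\ j\>i\}$ is closed under addition, and (\ref{prox}) says that $d_i\in T_{i+1}$. Note that $T_i=\{0\}\cup(d_i+T_{i+1})$. If $T_i$ is closed under addition, then $2d_i\in T_i$, so that $d_i\in T_{i+1}$. Conversely, under (\ref{prox}) the spacings are nonincreasing and hence eventually constant, so that $T_i$ is closed under addition for large $i$. If $T_{i+1}$ is closed under addition and contains $d_i$, then $T_i$ is closed as well, and downward induction applies.
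\hfill\end{proof}

\begin{theorem}
\label{th:Arf}
For any system (\ref{system}) and any probability measures $\Phi$ and $\Psi$, the set $T:=T(\Phi,\Psi)$ is an Arf set. If it has at least two elements, then it is infinite and its spacings satisfy (\ref{prox}). If $t$, $t+p$, $t+q$ belong to $T$, where $p$ and $q$ are coprime positive integers, then so does every integer from $t+p+q-2$ onwards.
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{th:zigzag} with $\Phi'=\Phi$ and $\Psi'=\Psi$. If $t$ and $t+p$ belong to an Arf set, then so does $t+2p$ and, by induction, all of $t+p\mZ_+$. With Lemma~\ref{lem:spacings}, this gives the second assertion. For the third one, if $p<q$, the triple $(t,p,q)$ can be replaced with $(t+p,p,q-p)$, which preserves the hypothesis and the sum $t+p+q$. The case $q<p$ is symmetric. This Euclidean algorithm ends at $(t+p+q-2,1,1)$, so that $T$ contains $t+p+q-2+\mZ_+$.
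\hfill\end{proof}

The last assertion is a counterpart of the Fine--Wilf theorem. For example, a distribution which can be returned to itself in 10 steps and in 13 steps can be returned in any number of steps from 21 onwards. Concatenation alone guarantees this only from 108 onwards.

\paragraph{\bf Remark} Linearity is essential. Let $T$ be any set of positive integers containing all $t>N$, where $N\>1$. Form a digraph from the path $N\to N-1\to\ldots\to0$, a loop at $N$, a path of length $N$ from $0$ through new vertices to a new vertex $*$, and arcs $*\to t-1$ for those $t\in T$ with $t\<N+1$. The graph is strongly connected, and the lengths of the walks from $*$ to $0$ form the set $T$. For the finite-state system whose nominal noise selects an outgoing arc at random, $T$ is therefore the horizon set of the point masses at $*$ and $0$. $\blacktriangle$

\section{Systems with a prescribed dependence of the supply on the horizon}
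\label{sec:converse}

A sequence $g_t\in[0,+\infty]$, indexed by an interval of $\mZ_+$, will be called a \emph{zigzag sequence} if
\begin{equation}
\label{g}
    g_{a-b+c}\<g_a+g_b+g_c
\end{equation}
whenever $b\<\min(a,c)$ and all four indices lie in the interval. By Theorem~\ref{th:zigzag}, the numbers $\sqrt{J_t(\Phi,\Psi)}+\sqrt{mN/2}$, $1\<t\<N$, always form such a sequence. Both of our converse results rest on the following lemma. It uses a weighted bipartite version of the graphs employed in the study of periods of words \cite{CMR}.

\begin{lemma}
\label{lem:words}
Let $g_0,\ldots,g_h$ be a zigzag sequence with $g_h<+\infty$. Then there are real numbers $x_0,\ldots,x_h$ and $y_0,\ldots,y_h$ such that
\begin{equation}
\label{words}
    y_h-x_0=g_h,
    \qquad
    |y_{i+t}-x_i|\<g_t
    \quad{\rm for}\ 0\<i\<i+t\<h.
\end{equation}
\end{lemma}

\begin{proof}
Consider the bipartite graph with vertices $0,\ldots,h$ and $0',\ldots,h'$, in which $i$ and $j'$ are joined whenever $j\>i$. This edge is given the span $j-i$ and the length $g_{j-i}$. We claim that the distance from $0$ to $h'$ is $g_h$.

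A walk from $0$ to $h'$ has an odd number of edges, with spans $t_1,\ldots,t_{2k+1}$. Suppose $k\>1$. Since all labels lie between $0$ and $h$, we have $t_2\<t_1$ and $t_{2k}\<t_{2k+1}$. The smallest span is therefore attained at some index $l$ with $1<l<2k+1$. The two ends of the part of the walk formed by the edges $l-1$, $l$, $l+1$ are joined by an edge of span $t_{l-1}-t_l+t_{l+1}$. By (\ref{g}), replacing the three edges with this one does not increase the length. Repetition reduces the walk to the single edge from $0$ to $h'$, which proves the claim.

Now let $x_i$ and $y_j$ be the distances from $0$ to $i$ and to $j'$, truncated at $g_h$. Then (\ref{words}) follows from the claim and the triangle inequality.
\hfill\end{proof}

The next theorem shows that, up to the factors and additive terms indicated, (\ref{zigzag}) is the only relation between the supplies for different horizons which is valid for all linear systems.

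\begin{theorem}
\label{th:profile}
Let $g_1,\ldots,g_N$ be a zigzag sequence of finite numbers, and let $\eps>0$. Then there exist a stable system (\ref{system}) with $\tau=1$ and distributions $\Phi=\cN(\alpha,\Gamma)$, $\Psi=\cN(\beta,\Gamma)$ such that
$$
    g_t^2\<J_t(\Phi,\Psi)\<N^3g_t^2+\eps,
    \qquad t=1,\ldots,N.
$$
\end{theorem}

\begin{proof}
For such systems and distributions,
\begin{equation}
\label{means}
    J_t(\Phi,\Psi)=(\beta-A^t\alpha)^{\rT}\Gamma_t^{-1}(\beta-A^t\alpha)/2,
\end{equation}
in agreement with \cite[Section 9]{VP}. Indeed, the mean $w$ of the noise sequence must satisfy $H_tw=\beta-A^t\alpha$, and the supply is at least $|w|^2/2$ by (\ref{moments}). In view of (\ref{Lyap}), this bound is attained by adding $w$ to the nominal noise. Minimization over $w$ gives (\ref{means}).

We take the direct sum of $N$ subsystems, indexed by $h=1,\ldots,N$. The $h$th one has the state space $\mR^{h+1}$ with basis $e_0,\ldots,e_h$, and
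$$
    Ae_i=e_{i+1}\quad(i<h),
    \qquad
    Ae_h=0,
    \qquad
    B={\rm diag}(M,1,\ldots,1),
$$
where $M>0$ is large. For $t\>1$, its Gramian $\Gamma_t$ is diagonal, with $j$th entry $M^2+j$ if $j<t$ and $t$ if $j\>t$. As its initial and terminal means we take $\sqrt{2h}\,x$ and $\sqrt{2h}\,y$, where $x$ and $y$ come from Lemma~\ref{lem:words} with $g_0:=+\infty$. The contribution of this subsystem to (\ref{means}) is
$$
    \frac ht\sum_{i=0}^{h-t}(y_{i+t}-x_i)^2
$$
plus a nonnegative term of order $M^{-2}$. By (\ref{words}), the displayed quantity is at most $N^2g_t^2$, and it equals $g_t^2$ when $h=t$. It remains to sum over $h$ and choose $M$ large enough.
\hfill\end{proof}

\section{Classification of the horizon sets of a stable reachable system}
\label{sec:class}

In Theorem~\ref{th:profile}, the system was chosen to fit the data. We now fix the system. Let $\Pi_t$ be the orthogonal projection onto $\cV_t^{\perp}$. The following criterion extends the covariance condition of \cite[Theorem 1]{LT} to distributions and to finiteness of the supply.

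\begin{lemma}
\label{lem:criterion}
Suppose the system is stable and reachable, and $\bD(\Phi\|P_*)$ and $\bD(\Psi\|P_*)$ are finite. Then $t\in T(\Phi,\Psi)$ if and only if the image of $\Phi$ under $\Pi_tA^t$ coincides with the image of $\Psi$ under $\Pi_t$.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial, and necessity follows from (\ref{Xt}), since $\Pi_tH_t=0$. Suppose the two images coincide. Let $\Psi_z$ and $P_{*,z}$ be the conditional distributions of $\Psi$ and $P_*$ given $\Pi_ty=z$; they are carried by $z+\cV_t$. Take $X_0$ with distribution $\Phi$, put $\zeta:=\Pi_tA^tX_0$, and, given $X_0$, draw $Y$ from $\Psi_\zeta$. Then $Y$ has distribution $\Psi$, and $Y-A^tX_0\in\cV_t$. Put
\begin{equation}
\label{strategy}
    W_{0:t-1}:=H_t^+(Y-A^tX_0)+\omega,
\end{equation}
where $H_t^+$ is the pseudoinverse and $\omega$ is an independent standard normal vector in $\ker H_t$. Then $X_t=Y$.

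For fixed $x$, the map $w\mapsto A^tx+H_tw$ is a bijection of $(\ker H_t)^{\perp}$ onto $A^tx+\cV_t$ which sends the standard normal distribution to $\cN(A^tx,\Gamma_t)$. Hence the supply of (\ref{strategy}) is
\begin{equation}
\label{finite}
    \bE\,\bD\big(\Psi_\zeta\|\cN(A^tX_0,\Gamma_t)\big)
    =
    \bE\,\bD(\Psi_\zeta\|P_{*,\zeta})
    +\bE\ln\frac{\rd P_{*,\zeta}}{\rd\cN(A^tX_0,\Gamma_t)}(Y).
\end{equation}
The first term on the right is at most $\bD(\Psi\|P_*)$ by the chain rule. The two Gaussian measures in the second term are nondegenerate on $\zeta+\cV_t$, with constant covariances and with means linear in $X_0$. The logarithm is therefore a polynomial of degree at most two in $(X_0,Y)$. Both vectors are square integrable, by (\ref{moments}) applied to $\Gamma^{-1/2}X_0$ and $\Gamma^{-1/2}Y$. Thus (\ref{finite}) is finite.
\hfill\end{proof}

\begin{theorem}
\label{th:class}
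Suppose the system (\ref{system}) is stable and reachable, with reachability index $\tau$. For a set $T\subset\mZ_+$, the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $T=T(\Phi,\Psi)$ for some $\Phi$ and $\Psi$ with finite relative entropy with respect to $P_*$;
\item[{\rm(b)}] $T$ is an Arf set which contains all integers $t\>\tau$;
\item[{\rm(c)}] every neighbourhood of $\Gamma$ contains matrices $\Sigma\succ0$ and $\Theta\succ0$ such that $T=T(\cN(0,\Sigma),\cN(0,\Theta))$.
\end{itemize}
In particular, the sets $T(\Phi,\Phi)$ with $\bD(\Phi\|P_*)<+\infty$ are exactly the Arf numerical semigroups with conductor at most $\tau$.
\end{theorem}

\begin{proof}
Clearly, (c) implies (a). Also, (a) implies (b) by Theorem~\ref{th:Arf} and Lemma~\ref{lem:criterion}, since $\Pi_t=0$ for $t\>\tau$. The final assertion follows from the equivalence, because $0\in T(\Phi,\Psi)$ means that $\Phi=\Psi$. It remains to deduce (c) from (b).

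We first locate a shift register of length $\tau$ inside the system; this amounts to selecting a longest chain of the Brunovsk\'y form \cite{Brunovsky}. Recall that
$$
    \cV_{t+1}=A\cV_t+\im B=\cV_t+A^t\im B.
$$
Since $\cV_{\tau-1}\ne\cV_\tau$, there is $v_0\in\im B$ with $A^{\tau-1}v_0\notin\cV_{\tau-1}$. Since $\cV_\tau=\mR^n$, there is a deterministic trajectory $v_0,v_1,\ldots$ of (\ref{system}) with $v_i=0$ for all $i\>\tau$. It satisfies $v_{i+t}-A^tv_i\in\cV_t$. In particular, $v_i\in A^iv_0+\cV_i\subset\cV_{i+1}$. For $i<\tau$ we have $v_i\notin\cV_i$, because otherwise $A^{\tau-1}v_0\in A^{\tau-1-i}\cV_i\subset\cV_{\tau-1}$. Consequently, for $0\<t<\tau$, the vectors $\Pi_tv_t,\ldots,\Pi_tv_{\tau-1}$ are linearly independent, and
\begin{equation}
\label{chainv}
    \Pi_tv_i=0\quad(i<t),
    \qquad
    \Pi_tA^tv_i=\Pi_tv_{i+t}\quad(i\>0).
\end{equation}

For real symmetric arrays $(p_{ij})$ and $(q_{ij})$ with $0\<i,j<\tau$, and for small $\eps>0$, define the positive definite matrices
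$$
    \Sigma:=\Gamma+\eps\sum_{i,j}p_{ij}v_iv_j^{\rT},
    \qquad
    \Theta:=\Gamma+\eps\sum_{i,j}q_{ij}v_iv_j^{\rT}.
$$
By (\ref{Lyap}), (\ref{chainv}) and $\Pi_t\Gamma_t=0$,
$$
    \Pi_t\big(\Theta-A^t\Sigma(A^t)^{\rT}\big)\Pi_t
    =\eps\sum_{0\<i,j<\tau-t}(q_{i+t,j+t}-p_{ij})\,\Pi_tv_{i+t}(\Pi_tv_{j+t})^{\rT}.
$$
Lemma~\ref{lem:criterion} and linear independence show that a time $t<\tau$ belongs to the horizon set of $\cN(0,\Sigma)$ and $\cN(0,\Theta)$ if and only if
\begin{equation}
\label{overlap}
    q_{i+t,j+t}=p_{ij}
    \qquad{\rm for\ all}\ 0\<i,j<\tau-t.
\end{equation}

This condition does not couple different diagonals, so that each forbidden horizon can be given a diagonal of its own. Put $g_t:=0$ for $t\in T$ and $g_t:=1$ otherwise. This is a zigzag sequence, since $T$ is an Arf set. For each $h\in\mZ_+\setminus T$ (necessarily, $h<\tau$), take $x$ and $y$ from Lemma~\ref{lem:words} and set
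$$
    p_{i,\,i+\tau-1-h}:=x_i,
    \qquad
    q_{i,\,i+\tau-1-h}:=y_i,
    \qquad i=0,\ldots,h.
$$
Extend the arrays by symmetry, and let their other entries vanish. On the diagonal assigned to $h$, the condition (\ref{overlap}) reads $y_{i+t}=x_i$ for $0\<i\<h-t$. By (\ref{words}), this holds for every $t\in T$ and fails for $t=h$. The horizon set is therefore $T$.
\hfill\end{proof}

Thus two stable reachable systems have the same family of horizon sets, within the class (a), exactly when their reachability indices agree. The poles and the number of noise channels play no further role.

\section{Counting the horizon sets}
\label{sec:count}

Let $\fa(N)$ be the number of Arf numerical semigroups with conductor at most $N$. Sorting the sets in Theorem~\ref{th:class} by their least element shows that their number is
\begin{equation}
\label{total}
    \fa(0)+\fa(1)+\ldots+\fa(\tau),
\end{equation}
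which lies between $\fa(\tau)$ and $(\tau+1)\fa(\tau)$. The next theorem shows that, up to a polynomial factor, this number grows like the number of partitions of $\tau$ into powers of two \cite{deBruijn}.

\begin{theorem}
\label{th:count}
As $N\to+\infty$,
\begin{equation}
\label{count}
    \log_2\fa(N)=\frac12\Big(\log_2\frac N{\log_2N}\Big)^2+O(\log N).
\end{equation}
The same formula, with $N=\tau$, holds for the binary logarithm of the number (\ref{total}) of horizon sets in Theorem~\ref{th:class}.
\end{theorem}

\begin{proof}
We count the sequences of spacings which satisfy (\ref{prox}).

\emph{Lower bound.} Every infinite nonincreasing sequence of powers of two satisfies (\ref{prox}). Indeed, $d_i-d_{i+1}-\ldots-d_{i+p}$ is divisible by $d_{i+p+1}$, so that it cannot skip zero as $p$ increases. Let $K:=\lfloor\log_2(N/\log_2N)\rfloor$. For $e=1,\ldots,K$, use the spacing $2^e$ any number of times from $0$ to $2^{K-e}$, and finish with ones. The conductor is at most $K2^K\<N$. Hence $\fa(N)\>2^{K(K-1)/2}$, which is the lower bound in (\ref{count}).

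For the upper bound, we will describe each sequence by a skeleton followed by a series of choices, and weight the choices as in the Kraft inequality of coding theory.

\emph{Step 1: the skeleton.} Take a semigroup counted by $\fa(N)$, $N\>1$, and put the additional term $N+1$ in front of its spacings. Since $N$ and $N+1$ belong to the semigroup, (\ref{prox}) holds for the new term, and the corresponding sum ends with a one. The terms greater than one add up to at most $2N+1<2^L$, where $L:=\lceil\log_2(2N+2)\rceil$.

Let $1=u_0<u_1<\ldots<u_k=N+1$ be the distinct terms, and let $r_j$ be the multiplicity of $u_j$, so that $r_0=\infty$ and $r_k=1$. For $j\>1$, the relation (\ref{prox}) for the last occurrence of $u_j$ takes the form
\begin{equation}
\label{decomp}
    u_j=r_{j-1}u_{j-1}+\ldots+r_{i+1}u_{i+1}+qu_i,
    \qquad
    i=i(j)<j,\quad 1\<q\<r_i,
\end{equation}
with $i(k)=0$. The terms on the right, counted with multiplicity, are the \emph{summands} of $u_j$; their number $p_j$ is at least two. We say that $j$ \emph{covers} $l$ if $i(j)<l<j$. For $1\<l<k$, let $f(l)$ be the least index which covers $l$. It exists because $k$ covers $l$. Such an index $l$ is \emph{repeated} if $r_l\>2$. The \emph{level} of $j$ is $\ell_j:=\lfloor\log_2u_j\rfloor\in\{0,\ldots,L-1\}$.

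The first two summands in (\ref{decomp}) show that $u_j\>2u_{j-2}$ for $j\>2$, and that $u_{l+1}\>2u_l$ if $l$ is repeated. Hence every level contains at most two indices and at most one repeated index. In particular, $k<2L$.

The \emph{skeleton} consists of $k$, the levels $\ell_j$, the set of repeated indices and the map $f$. There are at most $3^L$ possibilities for $k$ and the levels, and at most $4^L$ for the repeated indices. Among the positive indices below $j$ which are not covered by an index smaller than $j$, those covered by $j$ are the largest ones. Therefore, $f$ is determined by the cardinalities of $f^{-1}(1),\ldots,f^{-1}(k)$. These add up to $k-1$, which leaves at most $4^k\<16^L$ possibilities. Altogether, there are at most $192^L$ skeletons.

\emph{Step 2: the weights.} Fix a skeleton. The sequence can be recovered in stages $j=1,\ldots,k$. At stage $j$, the values $u_0,\ldots,u_{j-1}$ are known. We first specify $r_l$ for the repeated indices $l$ with $f(l)=j$, and then specify $p_j$. To see that this determines $u_j$, let $l_*$ be the largest $l$ with $1\<l<j$ and $f(l)>j$, or $l_*:=0$ if there is none. Then $i(j)\>l_*$, and the multiplicities $r_l$ for $l_*<l<j$ are already known. The summands of $u_j$ are thus the first $p_j$ entries of a known list, which consists of $u_{j-1},\ldots,u_{l_*+1}$ with their multiplicities, followed by infinitely many copies of $u_{l_*}$.

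Consider the function
$$
    \phi(w):=w-\log_2(1+w/3),\qquad w\>0.
$$
It is convex, with $\phi(0)=0$ and $1/2\<\phi'\<1$. For $l<j$, the numbers $\sigma_{jl}:=2^{-\phi(\ell_j-\ell_l)}$ are determined by the skeleton. We regard each choice as the selection of a position $p\>1$ in a known list of positive numbers $z_1,z_2,\ldots$. For the choice of $r_l$, this is the constant list with entries $\sigma_{f(l),l}$. For the choice of $p_j$, it is the list above with each $u_l$ replaced by $\sigma_{jl}$. Give position $p$ the weight $z_p2^{-3(z_1+\ldots+z_p)/16}$. These weights add up to at most
$$
    \int_0^{+\infty}2^{-3z/16}\,\rd z<8.
$$
Let the weight of a sequence be the product of the weights of its choices. Their number is fixed by the skeleton and is less than $4L$. Hence the weights of all sequences with this skeleton add up to at most $8^{4L}$.

Let $h_j$ be the sum of $\sigma_{jl}$ over the summands $u_l$ of $u_j$. If $f(l)=j$, then all $r_l$ copies of $u_l$ are among these summands, so that the sum of $r_l\sigma_{jl}$ over such $l$ is at most $h_j$. The weight of the sequence is therefore at least $2^{-\Lambda}$, where
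\begin{equation}
\label{Lambda}
    \Lambda:=\sum_{j=1}^k\phi(\ell_j-\ell_{i(j)})
    +\sum_{l\ {\rm repeated}}\phi(\ell_{f(l)}-\ell_l)
    +\frac38\sum_{j=1}^kh_j.
\end{equation}
It follows that
\begin{equation}
\label{Kraft}
    \log_2\fa(N)\<\max\Lambda+O(L),
\end{equation}
where the maximum is over all the sequences.

\emph{Step 3: distributing $\Lambda$ over the levels.} We say that $j$ \emph{crosses} the level $s$ if $\ell_{i(j)}<s\<\ell_j$. In this case, let $\eps_j(s)\in(0,1]$ be the fraction of $u_j$ contributed by summands of level less than $s$. Since $2^{\ell_l-\ell_j}\<2u_l/u_j$, we have
$$
    h_j\<\sum_{{\rm summands}\ u_l}\frac{2u_l}{u_j}\Big(1+\frac{\ell_j-\ell_l}3\Big)
    =2+\frac23\sum_{s\ {\rm crossed\ by}\ j}\eps_j(s).
$$
Put
$$
    \lambda_j(s):=\phi(\ell_j-s+1)-\phi(\ell_j-s)+\eps_j(s)/4\<5/4.
$$
Also, put $\rho_s:=\phi(\ell_{f(l)}-s)$ if the level $s$ contains a repeated index $l$, and $\rho_s:=0$ otherwise. Expanding each term of the first sum in (\ref{Lambda}) into increments of $\phi$ gives
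\begin{equation}
\label{levels}
    \Lambda\<\frac{3k}4+\sum_{s=1}^{\ell_k}\Lambda_s,
    \qquad
    \Lambda_s:=\rho_s+\sum_{j\ {\rm crossing}\ s}\lambda_j(s).
\end{equation}

\emph{Step 4: the estimate for one level.} Fix $1\<s\<\ell_k$. Let $j_1<\ldots<j_M=k$ be the indices which cross $s$, and put
$$
    w_\mu:=\log_2(u_{j_1}+\ldots+u_{j_\mu})-s,
    \qquad{\rm so\ that}\qquad
    0\<\ell_{j_\mu}-s\<w_\mu\<L-s.
$$
Let $\mu\>2$ and $\eps:=\eps_{j_\mu}(s)$. The index $j_\mu$ covers $j_1,\ldots,j_{\mu-1}$, whose levels are at least $s$. Hence $u_{j_1}+\ldots+u_{j_{\mu-1}}\<(1-\eps)u_{j_\mu}$, and
$$
    2^{w_\mu-w_{\mu-1}}\>1+\frac1{1-\eps}\>2+\eps\>2^{1+\eps/2}.
$$
Since $\phi'\>1/2$, this implies that $\eps/4\<\phi(w_\mu)-\phi(w_{\mu-1}+1)$. By convexity, the increment of $\phi$ in $\lambda_{j_\mu}(s)$ is at most $\phi(w_\mu+1)-\phi(w_\mu)$. Therefore,
\begin{equation}
\label{telescope}
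    \lambda_{j_\mu}(s)\<\phi(w_\mu+1)-\phi(w_{\mu-1}+1),
    \qquad\mu\>2.
\end{equation}

Let $\mu_0:=\min(3,M)$. If the level $s$ contains a repeated index $l$, then $j_{\mu_0}>l$, because either $j_{\mu_0}=k$ or $j_{\mu_0}=j_3$ has level greater than $s$. As $j_{\mu_0}$ crosses $s$, it covers $l$, and so $f(l)\<j_{\mu_0}$. In all cases, $\rho_s\<\phi(w_{\mu_0}+1)$. We bound each of the first $\mu_0$ terms of the sum in $\Lambda_s$ by $5/4$ and the remaining ones by (\ref{telescope}). This gives
$$
    \Lambda_s\<\phi(w_M+1)+4\<\phi(L-s+1)+4.
$$

Substitution into (\ref{levels}) yields
$$
    \Lambda\<\sum_{w=1}^L\phi(w)+O(L)
    \<\frac{L(L+1)}2-\log_2\frac{L!}{3^L}+O(L)
    =\frac{L^2}2-L\log_2L+O(L).
$$
Since $L=\log_2N+O(1)$, the upper bound in (\ref{count}) follows from (\ref{Kraft}). The second assertion follows from the bounds given after (\ref{total}).
\hfill\end{proof}

\section{Illustrative example: a shift register of length eight}
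\label{sec:example}

Let $m=1$, $n=8$ and $B=e_1$, with $Ae_i=e_{i+1}$ for $i<8$ and $Ae_8=0$. The state stores the last eight noise values, so that $\Gamma=I_8$ and $\tau=8$. According to the table in \cite{GHKR}, the numbers $\fa(0),\ldots,\fa(8)$ are $1,1,2,3,5,7,11,14,21$. By Theorem~\ref{th:class} and (\ref{total}), exactly 65 of the 256 sets which contain all $t\>8$ are horizon sets of distributions with finite relative entropy, and 21 of these have the form $T(\Phi,\Phi)$.

For instance, take $\Phi:=\cN(0,\Sigma)$ with
$$
    \Sigma:={\rm diag}(2,1,2,1,2,1,2,1)+e_1e_6^{\rT}+e_6e_1^{\rT}\succ0.
$$
By Lemma~\ref{lem:criterion}, a return in $t<8$ steps is possible if and only if $\Sigma_{i+t,j+t}=\Sigma_{ij}$ for $1\<i,j\<8-t$. The main diagonal excludes odd $t$, and $\Sigma_{38}\ne\Sigma_{16}$ excludes $t=2$, whereas $t=4$ and $t=6$ are allowed. Thus
\begin{equation}
\label{exampleT}
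    T(\Phi,\Phi)=\{0,4,6,8,9,10,\ldots\},
\end{equation}
with the spacings $4,2,2,1,1,\ldots$, which satisfy (\ref{prox}).

The supplies can also be found explicitly. For $t\<8$, the noise sequence consists of the first $t$ coordinates of $X_t$, and the other coordinates are functions of $X_0$. By (\ref{chain}) and (\ref{mono}), the supply is at least $\bD(\Phi\|P_*)$ minus the relative entropy of the last $8-t$ coordinates. For $t>8$, it is at least $\bD(\Phi\|P_*)$. The strategy (\ref{strategy}) attains these bounds on feasible horizons. Since $\Sigma$ has trace $12$ and determinant $8$,
$$
    J_4(\Phi,\Phi)=1-\tfrac12\ln2,
    \qquad
    J_6(\Phi,\Phi)=\tfrac32-\ln2,
    \qquad
    J_t(\Phi,\Phi)=2-\tfrac32\ln2\quad(t\>8).
$$

The set (\ref{exampleT}) cannot be obtained in this system by changing only the mean of $P_*$. For $\Phi=\cN(\alpha,I_8)$, the positive return times below $8$ are the periods of the word $\alpha_1\ldots\alpha_8$, and by the Fine--Wilf theorem a word of length eight with periods $4$ and $6$ also has period $2$. A covariance matrix escapes this restriction because its diagonals are words of different lengths.

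\end{document}
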